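# A Short Convergence Proof for a Gauss–Seidel Projection Method under a Corrected Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we revisit the main theorem of Noor et al. on a Gauss–Seidel method for a system of variational inequalities with six strongly monotone, Lipschitz continuous operators. As printed, the theorem is false: its hypotheses allow the iterates to diverge on the real line. We add one inequality between the constants of the theorem and give a short, self-contained proof of convergence, together with existence and uniqueness of the solution. The two sequences of step sizes in $[0,1]$ need only have divergent sums. Under the printed hypotheses, the added inequality is necessary and sufficient for convergence to a solution to hold for all problems with the given constants.

**Keywords:** System of variational inequalities, projection method, Gauss–Seidel iteration, weighted maximum norm.

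## 1 Introduction

Variational inequalities go back to Stampacchia [9], and a standard way to solve them is to iterate an equivalent projection equation. For a system, the unknowns can be updated one after another, as in the decomposition methods studied by Pang [7]. Noor et al. [6] proposed a relaxed method of this kind for a system with six operators, and their main result, Theorem 4, asserts its strong convergence. Kim [4] later considered such a system with relaxed cocoercive operators. Benhadid [1] has pointed out an error of a different kind in other work on systems of variational inequalities.

Theorem 4 of [6] cannot be proved as it stands, since Example 1 below satisfies all its hypotheses and has unbounded iterates. What is missing is a bound on the strength of the coupling between the two inequalities. We supply this bound and prove the corrected result in Theorem 1. Theorem 2 shows that no weaker condition on the six constants $\theta$ of [6] and the step sizes will do. Thus our proof covers every choice of these parameters for which the printed assertion is true.

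The proof consists of one Lipschitz estimate and the observation that, after rescaling, the larger of the two errors never increases. It needs neither the auxiliary lemma on recursive inequalities used in [6] nor any comparison between the two step sizes.

The technique comes from elsewhere. Weighted maximum norms are a classical tool for Gauss–Seidel and asynchronous iterations; see Bertsekas and Tsitsiklis [2] and, for relaxed linear iterations, Vigna [11]. Our limiting argument is a noise-free, two-block form of the shrinking-bound argument of Tsitsiklis [10]; see also Jaakkola et al. [3]. The existence step is an instance of Perov's form of the contraction principle [8]. None of these results is assumed below. Our contribution is the counterexample, the exact correction, and the resulting short proof.

## 2 Preliminaries and Basic Results

Throughout, $\Omega_1,\Omega_2$ are nonempty closed convex subsets of a real Hilbert space $H$, and $\rho_1,\rho_2>0$. Given $T_i,g_i,h_i:H\to H$ for $i=1,2$, we seek $x,y\in H$ with $h_1(y)\in\Omega_1$ and $h_2(x)\in\Omega_2$ such that

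$$
\begin{aligned}
\langle \rho_1T_1x+h_1(y)-g_1(x),\ g_1(v)-h_1(y)\rangle&\ge0\quad\text{whenever } g_1(v)\in\Omega_1,\\
\langle \rho_2T_2y+h_2(x)-g_2(y),\ g_2(v)-h_2(x)\rangle&\ge0\quad\text{whenever } g_2(v)\in\Omega_2.
\end{aligned}\tag{1}
$$

This is system (7) of [6]. The limit in the proof of [6, Theorem 4] is a solution of this system; see also Remark 4.

**Lemma 1** ([5, Chapter I]). *Let $P_\Omega$ be the projection onto a nonempty closed convex set $\Omega\subset H$. Then $P_\Omega$ is nonexpansive, and $u=P_\Omega[z]$ if and only if $u\in\Omega$ and $\langle u-z,w-u\rangle\ge0$ for all $w\in\Omega$.*

This standard fact and Banach's contraction principle are the only results we use without proof.

**Definition 1.** An operator $A:H\to H$ is *strongly monotone and Lipschitz continuous*, with constants $0<\alpha_A\le\beta_A$, if for all $u,v\in H$,

$$
\langle Au-Av,u-v\rangle\ge\alpha_A\|u-v\|^2,\qquad \|Au-Av\|\le\beta_A\|u-v\|.
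$$

For $\lambda>0$, put $\theta_A(\lambda)=\sqrt{1-2\lambda\alpha_A+\lambda^2\beta_A^2}$.

**Lemma 2.** *For such an operator, $I-\lambda A$ is Lipschitz continuous with constant $\theta_A(\lambda)$, and $A$ is onto.*

*Proof.* The first claim follows by expanding $\|(u-v)-\lambda(Au-Av)\|^2$. For $\lambda=\alpha_A/\beta_A^2$ we have $\theta_A(\lambda)<1$. Hence, for each $w\in H$, the map $v\mapsto v-\lambda(Av-w)$ has a fixed point, which solves $Av=w$. $\square$

As in [6], all six operators are assumed from now on to satisfy Definition 1. The six constants of that paper are

$$
\theta_{T_i}=\theta_{T_i}(\rho_i),\qquad \theta_{g_i}=\theta_{g_i}(1),\qquad \theta_{h_i}=\theta_{h_i}(1)\qquad(i=1,2).
$$

We abbreviate

$$
a_i=1-\theta_{h_i}\le 1,\qquad b_i=\theta_{g_i}+\theta_{T_i}\ge0 .
$$

## 3 Main Results

In this section, we write (1) as a fixed point problem, recall the algorithm, and determine when the constants above guarantee its convergence. For $i=1,2$, define

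$$
F_i(p,z)=p-h_i(p)+P_{\Omega_i}[g_i(z)-\rho_iT_iz].
$$

**Lemma 3.** *A pair $(x,y)$ solves (1) if and only if $y=F_1(y,x)$ and $x=F_2(x,y)$. Moreover,*

$$
\|F_i(p,z)-F_i(p',z')\|\le(1-a_i)\|p-p'\|+b_i\|z-z'\|.\tag{2}
$$

*Proof.* Since $g_i$ is onto, the points $g_i(v)$ in (1) run through all of $\Omega_i$. By Lemma 1, the system therefore says that $h_1(y)=P_{\Omega_1}[g_1(x)-\rho_1T_1x]$ and $h_2(x)=P_{\Omega_2}[g_2(y)-\rho_2T_2y]$. These are the two fixed point equations.

By Lemma 2, $I-h_i$ has Lipschitz constant $1-a_i$, and $g_i-\rho_iT_i=(I-\rho_iT_i)-(I-g_i)$ has Lipschitz constant $b_i$. As $P_{\Omega_i}$ is nonexpansive, (2) follows. $\square$

**Algorithm 1** ([6]). Given $x_0,y_0\in H$ and step sizes $\alpha_n,\beta_n\in[0,1]$, compute

$$
\begin{aligned}
y_{n+1}&=(1-\beta_n)y_n+\beta_nF_1(y_n,x_n),\\
x_{n+1}&=(1-\alpha_n)x_n+\alpha_nF_2(x_n,y_{n+1}).
\end{aligned}
$$

In [6] the starting point must also satisfy $h_1(y_0)\in\Omega_1$ and $h_2(x_0)\in\Omega_2$. Our proof does not need this, and all our examples satisfy it.

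In the present notation, [6, Theorem 4] asserts that $(x_n,y_n)$ converges to a solution of (1) under the following conditions:

(i) $\theta_{T_1}<1$;

(ii) $\theta_{T_2}<1$;

(iii) each of the sequences $a_2\alpha_n-b_1\beta_n$, $\ a_1\beta_n$ and $b_2\alpha_n$ is nonnegative and has a divergent sum.

These conditions are not sufficient.

**Example 1.** Take $H=\Omega_1=\Omega_2=\mathbb R$ and

$$
h_i=T_i=I,\qquad g_i=\tfrac74I,\qquad \rho_i=\tfrac14,\qquad \alpha_n=\tfrac12,\qquad\beta_n=\tfrac14 .
$$

Then $\theta_{h_i}=0$ and $\theta_{g_i}=\theta_{T_i}=\frac34$. The sequences in (iii) are the constants $\frac18,\frac14,\frac34$, so (i)–(iii) hold. System (1) reads $y=\frac32x$, $x=\frac32y$, and its only solution is $(0,0)$. The algorithm is

$$
y_{n+1}=\tfrac34y_n+\tfrac38x_n,\qquad x_{n+1}=\tfrac12x_n+\tfrac34y_{n+1}.
$$

Starting from $x_0=y_0=1$, induction gives $x_n,y_n\ge(9/8)^n\to\infty$.

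The argument in [6] breaks down after its inequality (21). There the error in $y$ has weight $1-b_2\alpha_n$ on the left and weight $1$ on the right, so the inequality is not a recursion for a single sequence.

We now prove the corrected theorem.

**Theorem 1.** *Let the six operators be strongly monotone and Lipschitz continuous, with $a_1,a_2>0$ and*

$$
b_1b_2<a_1a_2,\quad\text{that is,}\quad(\theta_{g_1}+\theta_{T_1})(\theta_{g_2}+\theta_{T_2})<(1-\theta_{h_1})(1-\theta_{h_2}).\tag{3}
$$

*Then (1) has exactly one solution $(x,y)$. If $\alpha_n,\beta_n\in[0,1]$ and $\sum\alpha_n=\sum\beta_n=\infty$, then Algorithm 1 converges strongly to $(x,y)$ from every starting point.*

*Proof.* By (3), any $t$ slightly larger than $b_2/a_2$ satisfies $tb_1<a_1$ and $b_2<ta_2$. Fix such a $t$, and choose $q\in(0,1)$ with

$$
tb_1\le qa_1,\qquad b_2\le q\,ta_2.\tag{4}
$$

Give $H\times H$ the complete norm $\max\{\|x\|,t\|y\|\}$. By (2) and (4), the map $(x,y)\mapsto(F_2(x,y),F_1(y,x))$ has Lipschitz constant $\max_i(1-a_i+qa_i)<1$. By Lemma 3, its unique fixed point $(x,y)$ is the unique solution of (1).

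Put $u_n=\|x_n-x\|$, $v_n=t\|y_n-y\|$ and $M_n=\max\{u_n,v_n\}$. Since $y=F_1(y,x)$ and $x=F_2(x,y)$, the estimates (2) and (4) give

$$
\begin{aligned}
v_{n+1}&\le(1-a_1\beta_n)\,v_n+a_1\beta_n\,q\,u_n,\\
u_{n+1}&\le(1-a_2\alpha_n)\,u_n+a_2\alpha_n\,q\,v_{n+1}.
\end{aligned}\tag{5}
$$

Here $a_1\beta_n,a_2\alpha_n\in[0,1]$. So the first line gives $v_{n+1}\le M_n$, and then the second gives $u_{n+1}\le M_n$. Thus $M_n$ is nonincreasing and has a limit $M\ge0$.

Fix $N$. For $n\ge N$ we have $u_n,v_{n+1}\le M_N$, so (5) yields

$$
\begin{aligned}
v_{n+1}-qM_N&\le(1-a_1\beta_n)(v_n-qM_N),\\
u_{n+1}-qM_N&\le(1-a_2\alpha_n)(u_n-qM_N).
\end{aligned}
$$

The factors $1-a_1\beta_n$ and $1-a_2\alpha_n$ are nonnegative, so both inequalities can be iterated. The products $\prod_{k=N}^n(1-a_1\beta_k)$ and $\prod_{k=N}^n(1-a_2\alpha_k)$ tend to $0$, because $1-s\le e^{-s}$ and both series of step sizes diverge. Hence $\limsup v_n$ and $\limsup u_n$ are at most $qM_N$, that is, $M\le qM_N$. Letting $N\to\infty$ gives $M\le qM$, so $M=0$. $\square$

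Next we show that (3) is exactly the hypothesis missing from [6].

**Theorem 2.** *Fix $\rho_1,\rho_2>0$, six numbers $\theta_{T_i},\theta_{g_i},\theta_{h_i}\ge0$, and step sizes in $[0,1]$ satisfying (i)–(iii). The following are equivalent.*

(a) *For every problem (1) with these constants and every starting point, Algorithm 1 converges strongly to a solution.*

(b) *Inequality (3) holds.*

*Proof.* Condition (iii) gives $\sum a_1\beta_n=\infty$ and, since $b_1\beta_n\ge0$, also $\sum a_2\alpha_n=\infty$. Hence $a_1,a_2>0$ and $\sum\alpha_n=\sum\beta_n=\infty$. So (b) implies (a) by Theorem 1.

Conversely, suppose that $b_1b_2\ge a_1a_2$. On $H=\Omega_1=\Omega_2=\mathbb R$, take

$$
h_i=a_iI,\qquad g_i=(1+\theta_{g_i})I,\qquad T_i=\rho_i^{-1}(1-\theta_{T_i})I.
$$

Each operator has a positive slope, which serves as both of its constants in Definition 1. The six constants $\theta$ are then the prescribed ones. System (1) becomes $a_1y=b_1x$, $a_2x=b_2y$, and the algorithm becomes

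$$
y_{n+1}=(1-a_1\beta_n)y_n+b_1\beta_nx_n,\qquad x_{n+1}=(1-a_2\alpha_n)x_n+b_2\alpha_ny_{n+1}.
$$

Start from $x_0=1$, $y_0=b_1/a_1$. By induction, $y_n\ge b_1/a_1$ and $x_n\ge1$ for all $n$. So the iterates do not converge to the solution $(0,0)$.

If $b_1b_2>a_1a_2$, there is no other solution, and (a) fails. If $b_1b_2=a_1a_2$, subtract the constant $1/\rho_1$ from $T_1$, which leaves the constants $\theta$ unchanged. The system is now $a_1y=b_1x+1$, $a_2x=b_2y$. It has no solution, so (a) fails again. $\square$

**Remark 1.** Equality cannot be allowed in (3) even if a unique solution is assumed to exist. On $H=\Omega_i=\mathbb R$, take $h_i=T_i=I$, $g_1=\frac12I$, $g_2=3I$ and $\rho_i=\alpha_n=\beta_n=1$. Then (i)–(iii) hold, $b_1b_2=a_1a_2=1$, and $(0,0)$ is the only solution, but $x_{n+1}=-x_n$. Of course, the algorithm may still converge for particular operators that violate (3).

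**Remark 2.** One might instead repair (iii) by replacing its last two sequences with their difference $a_1\beta_n-b_2\alpha_n$. Theorem 1 proves that version with no further assumption. As before, $a_1,a_2>0$ and $\sum\alpha_n=\sum\beta_n=\infty$. For some $n$ we have $a_2\alpha_n>b_1\beta_n$, and then

$$
a_1a_2\alpha_n>a_1b_1\beta_n\ge b_1b_2\alpha_n,
$$

which gives (3).

**Remark 3.** Algorithm 5 of [6] is Algorithm 1 with separate names for the arguments of the two projections. Example 1 and Theorems 1 and 2 therefore apply equally to [6, Theorem 6].

**Remark 4.** In [6], system (1) is said to be equivalent to the system in which the first arguments of the inner products are simply $T_1x$ and $T_2y$. In Example 1 both systems have $(0,0)$ as their only solution, so the counterexample applies to either one. In general they differ. On $H=\Omega_i=\mathbb R$, take $g_i=h_i=T_2=I$, $T_1x=x-1$, $\rho_1=1$, $\rho_2=\frac12$ and $\alpha_n=\beta_n=1$. Then (i)–(iii) and (3) hold, and the iterates converge to the solution $(\frac12,1)$ of (1), whereas the other system has the sole solution $(1,0)$. The limit must therefore be understood as a solution of (1).

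## 4 Conclusion

We have shown that the main theorem of [6] is false as printed, and that it becomes true, for all problems with given constants $\theta$, exactly when inequality (3) is added. Under this inequality, one weighted maximum norm gives existence, uniqueness and strong convergence. Conditions (i) and (ii) can then be dropped, and (iii) can be weakened to $\theta_{h_1},\theta_{h_2}<1$ and $\sum\alpha_n=\sum\beta_n=\infty$.
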